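# A Converse to the Minimax Theorem for Vector-Valued Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a vector-valued mapping of two variables, the two sides of the minimax equality become two sets, the max-min set and the min-max set. As usual, the inner optimization is understood in the weak sense. We determine all pairs of sets that arise from continuous cone-quasiconcave-convex mappings on compact convex sets. The range is a Banach space of dimension at least two, ordered by a closed convex pointed cone with nonempty interior. The maximal points of one compact set and the minimal points of another form such a pair if and only if one of the latter lies below one of the former. Thus Tanaka's minimax inequality is the only relation between the two sets. Every such pair comes from a biaffine mapping and survives approximately under all small continuous perturbations of it. For mappings that are properly quasiconcave in one variable and naturally quasiconvex in the other, we give four relations linking the two sets with the lattice value. We prove that this list is complete for two criteria, and in every dimension when the lattice value satisfies a regularity condition.

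**Keywords:** Minimax inequality, vector-valued mapping, max-min set, min-max set, converse theorem, nonlinear scalarization function.

## 1 INTRODUCTION

In what follows, $V$ is a real Banach space and $S\subset V$ is a closed convex pointed cone with nonempty interior. We fix $k\in \operatorname{int}S$ and denote the dual cone by $S^*$. We write $y\le y'$ if $y'-y\in S$, and $y<y'$ if $y'-y\in\operatorname{int}S$.

**Definition 1.1** Let $K\subset V$.

(i) $\operatorname{Min}K$ is the set of $y\in K$ with $K\cap(y-S)=\{y\}$, and $\operatorname{Min}_WK$ is the set of $y\in K$ with $K\cap(y-\operatorname{int}S)=\emptyset$. Replacing $S$ by $-S$ defines $\operatorname{Max}K$ and $\operatorname{Max}_WK$.

(ii) If $K$ is nonempty and compact, we call $\operatorname{Max}K$ an *upper front* and $\operatorname{Min}K$ a *lower front*.

**Definition 1.2** [3, 17] A mapping $h$ from a convex set into $V$ is called

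(i) *$S$-convex* if $h(tz_1+(1-t)z_2)\le th(z_1)+(1-t)h(z_2)$ for all $z_1,z_2$ and $t\in[0,1]$;

(ii) *properly $S$-quasiconvex* if $z\in[z_1,z_2]$ implies $h(z)\le h(z_1)$ or $h(z)\le h(z_2)$;

(iii) *naturally $S$-quasiconvex* if $z\in[z_1,z_2]$ implies $h(z)\in[h(z_1),h(z_2)]-S$;

(iv) *$S$-quasiconvex* if $\{z: h(z)\le y\}$ is convex for every $y\in V$.

Square brackets denote line segments. Each of (i) and (ii) implies (iii), and (iii) implies (iv). The concave notions are obtained by applying these to $-h$.

**Definition 1.3** A *game* is a continuous mapping $f:X_0\times Z_0\to V$, where $X_0$ and $Z_0$ are nonempty compact convex subsets of Hausdorff topological vector spaces. It is

(i) *quasiconcave-convex* if it is $S$-quasiconcave in $x$ and $S$-quasiconvex in $z$;

(ii) *of Ferro type* if it is properly $S$-quasiconcave in $x$ and naturally $S$-quasiconvex in $z$;

(iii) *biaffine* if it is affine in each variable, and a *matrix game* if, in addition, $X_0$ and $Z_0$ are finite-dimensional simplices.

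For a game $f$, put
$$B(f)=\bigcup_{x\in X_0}\operatorname{Min}_W f(x,Z_0),\qquad A(f)=\bigcup_{z\in Z_0}\operatorname{Max}_W f(X_0,z).$$
The *max-min set*, the *min-max set* and the *lattice value* (cf. [6]) of $f$ are
$$P(f)=\operatorname{Max}B(f),\qquad Q(f)=\operatorname{Min}A(f),\qquad U(f)=\bigcap_{x\in X_0}\big(f(x,Z_0)+S\big).$$

If $V=\mathbb R$, Sion's theorem [16] gives $P(f)=Q(f)$ for every quasiconcave-convex game. For vector payoffs this equality fails [1, 13], and the basic question of the subject is what replaces it; see [8, 18]. Three kinds of answers have been given. Following Nieuwenhuis [13], Tanaka [17, 18] used cone saddle points to obtain
$$q\le p\quad\text{for some } p\in P(f)\text{ and some } q\in Q(f).\tag{1}$$
Ferro [3, 4] proved the stronger inclusion
$$P(f)\subset Q(f)+S\tag{2}$$
for games of Ferro type that are $S$-convex in $z$, under the additional hypothesis
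$$P(f)\subset U(f).\tag{3}$$
Li, Chen, Teo and Yang [10] used a nonlinear scalarization to relax $S$-convexity to natural quasiconvexity. For games of Ferro type they also obtained, in the line of [11],
$$Q(f)\subset P(f)+V\setminus(S\setminus\{0\}).\tag{4}$$
Further sufficient conditions for inclusions of these kinds appear in [12, 14], and $2\times2$ matrix games are classified in [7]. To our knowledge, it has not been determined which pairs $(P(f),Q(f))$ occur, and hence whether further minimax inequalities remain to be found.

We answer this question. If $\dim V\ge2$, every upper front and lower front satisfying (1) are the max-min set and the min-max set of a biaffine game (Theorem 3.1), and also of a game of Ferro type (Corollary 3.2). Hence every relation between the two fronts that is valid throughout either class follows from (1). This is not an effect of degenerate examples: each such pair is approximated on an open set of matrix games, even if minimal and maximal points replace the weak ones (Corollary 3.1). The set $V\setminus(S\setminus\{0\})$ in (4) turns out to be the smallest possible.

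We also ask what hypothesis (3) can add. For games of Ferro type, Theorem 2.2 lists four relations among $P(f)$, $Q(f)$ and $U(f)$, one of which yields (2) under (3). Theorem 3.4 shows that there are no others when $\dim V=2$, or more generally when the lattice value is regular in the sense of Definition 3.1. An analogous inverse problem, for equilibrium payoffs of scalar bimatrix games, was solved by Lehrer, Solan and Viossat [9].

We shall use two known results.

**Lemma 1.1** (see [10, 17]) *If $K\subset V$ is nonempty and compact, then $K\subset\operatorname{Max}K-S$ and $K\subset \operatorname{Min}K+S$.*

**Lemma 1.2** [2] *Let $X_0,Z_0$ be as in Definition 1.3. Let $\varphi,\psi:X_0\times Z_0\to\mathbb R$ be continuous, with $\varphi$ quasiconcave in $x$ and $\psi$ quasiconvex in $z$. Then there is $(x^*,z^*)$ such that $x^*$ maximizes $\varphi(\cdot,z^*)$ and $z^*$ minimizes $\psi(x^*,\cdot)$.*

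**Remark 1.1** Let $P$ be an upper front. By Lemma 1.1, its closure $\bar P$ is a compact subset of $P-S$. Distinct points of $P$ are incomparable, so $P\subset B\subset P-S$ implies $\operatorname{Max}B=P$. The symmetric statements hold for lower fronts.

Section 2 contains the scalarization tools and the necessary conditions. Section 3 contains the converse theorems and their consequences.

## 2 SCALARIZATION FUNCTIONS AND NECESSARY CONDITIONS

**Definition 2.1** The Gerstewitz function $\xi$ and its companions are
$$\xi(y)=\min\{t: y\le tk\},\qquad \eta(y)=-\xi(-y)=\max\{t:tk\le y\},\qquad |y|=\max\{\xi(y),\xi(-y)\}.$$

**Lemma 2.1** [5] *The function $\xi$ is continuous, sublinear and nondecreasing, and $y<y'$ implies $\xi(y)<\xi(y')$. Moreover,*
$$\xi(y+tk)=\xi(y)+t,\qquad \xi(y)\le0\iff y\le0,\qquad \xi(y)<0\iff y<0 .$$

It follows that $y-\eta(y)k$ and $\xi(y)k-y$ lie in the boundary $\partial S$. Since $S$ is pointed, $\eta(y)<\xi(y)$ unless $y\in\mathbb Rk$, and $|\cdot|$ is a continuous norm. We have $\pm y\le|y|k$, and $\xi,\eta$ are $1$-Lipschitz for $|\cdot|$.

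If $U=U+S$ is closed and convex and $y\in\partial U$, the separation theorem gives $\lambda\in S^*$ with $\lambda(k)=1$ whose minimum on $U$ is attained at $y$. We say that $\lambda$ *supports* $U$ at $y$. Such a $\lambda$ is also $1$-Lipschitz for $|\cdot|$.

**Lemma 2.2** *For every game $f$, the sets $B(f)$ and $A(f)$ are nonempty and compact. Suppose that $f_n$ are games on the same domain with $\sup|f_n-f|\to0$, and that $f_n(x_n,z_n)\in\operatorname{Min}_Wf_n(x_n,Z_0)$. Then $f(x,z)\in B(f)$ for every cluster point $(x,z)$ of $(x_n,z_n)$.*

**Proof.** The point $f(x,z)$ is weakly minimal in $f(x,Z_0)$ exactly when $\eta(f(x,z)-f(x,z'))\le0$ for all $z'$. This condition defines a closed subset of $X_0\times Z_0$, nonempty by Lemma 1.1, and it passes to the limit described in the statement. The set $A(f)$ is treated symmetrically. □

**Lemma 2.3** (cf. [17]) *If $h:Z_0\to V$ is continuous and naturally $S$-quasiconvex, then $h(Z_0)+S$ is convex.*

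**Proof.** Let $y\in[h(z_1),h(z_2)]$. The sets $\{z\in[z_1,z_2]:h(z)\in[h(z_i),y]-S\}$, $i=1,2$, are nonempty, closed and cover $[z_1,z_2]$. Hence they share a point $z$. Then $h(z)$ lies below two points of which $y$ is a convex combination, so $h(z)\le y$. □

The next theorem is Tanaka's inequality. We include the saddle point argument in the generality needed here.

**Theorem 2.1** (cf. [13, 17]) *If $f$ is quasiconcave-convex, then $P(f)$ is an upper front, $Q(f)$ is a lower front, and (1) holds.*

**Proof.** The first two assertions follow from Lemma 2.2. Apply Lemma 1.2 to $\eta\circ f$ and $\xi\circ f$. By strict monotonicity, $f(x^*,z^*)\in A(f)\cap B(f)$. Lemma 1.1 gives $q\le f(x^*,z^*)\le p$ with $p\in P(f)$ and $q\in Q(f)$. □

**Theorem 2.2** *Let $f$ be of Ferro type, and write $P,Q,U$ for $P(f),Q(f),U(f)$. Then $U=C+S$ for a nonempty compact convex set $C$, and*

(a) $U\subset Q+S$;

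(b) $\operatorname{Min}U\subset P-S$;

(c) $P\cap\operatorname{int}U=\emptyset$;

(d) $U\not\subset q+\operatorname{int}S$ *for every* $q\in Q$.

**Proof.** Fix $z,x_1,x_2$. The nonempty closed sets $\{x\in[x_1,x_2]:f(x,z)\ge f(x_i,z)\}$, $i=1,2$, cover the segment and therefore meet. Thus the compact set $f(X_0,z)$ is directed upward, and it has a greatest element $g(z)$. Clearly $g(z)\in U\cap A(f)$.

Let $\psi:V\to\mathbb R$ be continuous, convex and nondecreasing. Then $\psi\circ f$ is quasiconcave in $x$ and quasiconvex in $z$. Lemma 1.2 gives $(x^*,z^*)$ with
$$\psi(g(z^*))=\psi(f(x^*,z^*))=\min_z\psi(f(x^*,z))\le\psi(y)\qquad\forall y\in U.\tag{5}$$
For $y\in U$, the choice $\psi=\xi(\cdot-y)$ yields $g(z^*)\le y$. Hence $U=g(Z_0)+S$, which proves (a). The set $U$ is closed, and it is convex by Lemma 2.3. So $U=C+S$, where $C$ is the closed convex hull of the relatively compact set $g(Z_0)$.

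If $p\in\operatorname{int}U$, then $p-\varepsilon k\in U$ for some $\varepsilon>0$, so $p$ is weakly minimal in no set $f(x,Z_0)$. This proves (c). If $q\in\operatorname{Max}_Wf(X_0,z)$, then $g(z)\notin q+\operatorname{int}S$. This proves (d).

For (b), let $Y=f(X_0\times Z_0)$ and $\Delta=(Y-Y)\cap(S\setminus\{0\})$. At each point of $\Delta$, some norm-one element of $S^*$ is positive. As $\Delta$ is a separable metric space, countably many such functionals suffice. A weighted sum of them is a functional $\varphi\in S^*$ that is positive on $\Delta$.

Let $y\in\operatorname{Min}U$, and let $(x_n,z_n)$ satisfy (5) for $\psi=\xi(\cdot-y)+\varphi/n$. The first equality in (5) forces $f(x_n,z_n)=g(z_n)$. The second shows that this point lies in $B(f)$. The inequality gives $\limsup_n\xi(g(z_n)-y)\le0$. A cluster point of $(g(z_n))$ therefore belongs to $B(f)\cap U$ and lies below $y$, so it equals $y$. Hence $y\in B(f)\subset P-S$. □

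**Remark 2.1** Under (3), relation (a) gives (2). It is the substance of Ferro's theorem and of [10, Corollary 3.1], and its proof above is the scalarization argument of [10].

The next lemma isolates the difference between one criterion and several.

**Lemma 2.4** *Let $\dim V\ge2$. Let $P$ be an upper front and $Q$ a lower front, with $q_0\le p_0$ for some $p_0\in P$, $q_0\in Q$. Then there is $v\in(P-S)\cap(Q+S)$ such that*
$$\eta(p-v)\le0\le\xi(q-v)\qquad\forall p\in\bar P,\ q\in\bar Q.$$

**Proof.** The functions $\alpha(y)=\max_{p\in\bar P}\eta(p-y)$ and $\beta(y)=\min_{q\in\bar Q}\xi(q-y)$ are continuous, and $\alpha(p_0)\ge0\ge\beta(p_0)$. Take $e\notin\mathbb Rk$, and let $M$ bound $|\cdot|$ on $\bar P\cup\bar Q$. For $r>0$,
$$\alpha(re)-\beta(re)\le2M-r\big(\xi(e)-\eta(e)\big),$$
which is negative for large $r$. Hence $\alpha(y)=\beta(y)$ for some $y$. The point $v=y+\alpha(y)k$ satisfies $\alpha(v)=\beta(v)=0$, and the assertions follow from Remark 1.1. □

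## 3 CONVERSE MINIMAX THEOREMS FOR VECTOR-VALUED MAPPINGS

We treat the pair $(P(f),Q(f))$ first and the triple $(P(f),Q(f),U(f))$ afterwards.

For a compact metric space $I$, let $\mathcal M(I)$ be the weak* compact convex set of Borel probability measures on $I$. Points are identified with Dirac measures. A continuous $h:I\times J\to V$ is a uniform limit of finite sums of terms $a(i)b(j)y$, with $a,b$ continuous and $y\in V$. Hence $\iint h\,dx\,dz$ is a biaffine game on $\mathcal M(I)\times\mathcal M(J)$.

**Theorem 3.1** *Let $\dim V\ge2$ and $P,Q\subset V$. The following statements are equivalent:*

(i) *$P=P(f)$ and $Q=Q(f)$ for some quasiconcave-convex game $f$;*

(ii) *$P$ is an upper front, $Q$ is a lower front, and $q\le p$ for some $p\in P$, $q\in Q$;*

(iii) *$P=P(f)$ and $Q=Q(f)$ for some biaffine game $f$.*

*If $P$ and $Q$ are finite, the game in (iii) can be chosen to be a matrix game.*

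**Proof.** Statement (iii) implies (i), and (i) implies (ii) by Theorem 2.1. Assume (ii). After a translation, Lemma 2.4 allows us to suppose that
$$0\in(P-S)\cap(Q+S),\qquad \eta\le0\text{ on }\bar P,\qquad\xi\ge0\text{ on }\bar Q.\tag{6}$$

*Step 1: the game.* Choose $M\ge1$ with $|y|\le M/2$ on $\bar P\cup\bar Q$. The rows and columns are the disjoint unions
$$I=\{o\}\sqcup(\bar P\times\{0,1\})\sqcup\bar Q,\qquad J=\{o\}\sqcup\bar P\sqcup(\bar Q\times\{0,1\}).$$
The copies labelled $1$ will be needed in Theorem 3.2. Put $u(p')=p'-\eta(p')k\in\partial S$ for a column $p'\in\bar P$, and $u=0$ on the other columns. Put $w(q)=q-\xi(q)k\in-\partial S$ for a row $q\in\bar Q$, and $w=0$ on the other rows. Define real numbers $m(i,j)$ by
$$\begin{array}{c|ccc}
 & o & p' & (q',a')\\ \hline
o & 0 & M & \xi(q')+2a'\\
(p,a) & \eta(p)-2a & \eta(p)-3a+|p-p'| & 0\\
q & -M & 0 & \xi(q')+3a'-|q-q'|
\end{array}$$
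and let
$$f(x,z)=\iint\big(w(i)+u(j)+m(i,j)k\big)\,dx(i)\,dz(j)$$
on $X_0\times Z_0=\mathcal M(I)\times\mathcal M(J)$. This is a matrix game when $P$ and $Q$ are finite. Applied to $(-Q,-P)$, the construction produces $-f$ with the variables interchanged. It therefore suffices to prove $P(f)=P$.

For a row $i=(p,a)$, set $a_i=a$, $\eta_i=\eta(p)$ and $\rho_i(p')=|p-p'|$. For all other rows, set $a_i=\eta_i=0$ and $\rho_i(p')=M$. The table and (6) give, for every row $i$,
$$f(i,o)\le(\eta_i-2a_i)k\le0,\qquad \eta_i-\eta(p')\le\rho_i(p'),\tag{7}$$
$$f(i,p')-f(i,o)=u(p')+(\rho_i(p')-a_i)k,\qquad f(i,(q',a'))-f(i,o)\in\mathbb R_+k.\tag{8}$$

*Step 2: $P\subset B(f)$.* Let $i=(p,0)$. By (8), $f(i,z)\ge f(i,o)=\eta(p)k$ for all $z$. Also $f(i,p)=p$, and $p-\eta(p)k\notin\operatorname{int}S$. So $p\in\operatorname{Min}_Wf(i,Z_0)$.

*Step 3: $B(f)\subset P-S$.* Let $f(x,z)\in\operatorname{Min}_Wf(x,Z_0)$. Write the restriction of $z$ to $\bar P$ as $\mu\pi$, with $\mu\in[0,1]$ and $\pi\in\mathcal M(\bar P)$. Put
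$$\bar a=\int a_i\,dx(i),\qquad\bar\rho=\iint\rho_i(p')\,dx(i)\,d\pi(p').$$
By (8), there is $\kappa\ge0$ such that
$$f(x,z)-f(x,o)=\mu\int u\,d\pi+\big(\mu(\bar\rho-\bar a)+\kappa\big)k.$$
The left side is not in $\operatorname{int}S$, while $\int u\,d\pi\in S$. Hence $\mu(\bar\rho-\bar a)+\kappa\le0$.

If $\mu=0$, then $f(x,z)\le f(x,o)\le0$, and (6) applies. If $\mu>0$, then $\bar\rho\le\bar a$, and (7) gives
$$f(x,z)\le f(x,o)+\int u\,d\pi\le\int p'\,d\pi(p')+(\bar\rho-2\bar a)k\le\int p'\,d\pi(p')-\bar ak.$$
Some row $i$ satisfies $\int\rho_i\,d\pi\le\bar a$. Whatever the type of this row, there is $p\in\bar P$ with $|p-p'|\le\rho_i(p')$ for all $p'\in\bar P$. Then $\int p'\,d\pi(p')\le p+\bar ak$, and so $f(x,z)\le p$.

By Remark 1.1, $P(f)=P$. □

Step 2 uses points that are only weakly minimal. One might therefore expect stronger inequalities for generic games, or for the smaller sets
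$$B^\circ(f)=\bigcup_{x\in X_0}\operatorname{Min}f(x,Z_0),\qquad A^\circ(f)=\bigcup_{z\in Z_0}\operatorname{Max}f(X_0,z).$$
The next theorem excludes this, up to an arbitrarily small error.

**Theorem 3.2** *Let $\dim V\ge2$, let $P,Q$ satisfy Theorem 3.1(ii), and let $f$ be the game constructed above. For every $\varepsilon>0$ there is $\delta>0$ such that each game $f'$ on the same domain with $\sup|f'-f|\le\delta$ satisfies*
$$\begin{aligned}P-\varepsilon k&\subset B^\circ(f')-S\subset B(f')-S\subset P+\varepsilon k-S,\\ Q+\varepsilon k&\subset A^\circ(f')+S\subset A(f')+S\subset Q-\varepsilon k+S.\end{aligned}\tag{9}$$

**Proof.** We keep the normalization (6). By symmetry, we need only the first line of (9). Its middle inclusion is obvious.

If the last inclusion failed for arbitrarily small $\delta$, Lemma 2.2 would give a point of $B(f)$ within $|\cdot|$-distance $\varepsilon$ of a point outside $P+\varepsilon k-S$. This contradicts $B(f)\subset P-S$.

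For the first inclusion, fix $p\in P$ and $t\in(0,1]$. Let $x$ give mass $1-t$ to $(p,0)$ and mass $t$ to $(p,1)$. Then $f(x,p)=p-3tk$. Let $\lambda$ support $S$ at $u(p)$, so that $\lambda(u(p))=0$. Put $D(z)=f(x,z)-f(x,p)$.

For a column $p'\in\bar P$ we have $D(p')=u(p')-u(p)+|p-p'|k$. Since $u$ is $2$-Lipschitz on $\bar P$,
$$D(p')\ge-|p-p'|k,\qquad\lambda(D(p'))\ge|p-p'|.$$
For any other column $j$, (8) gives $D(j)\ge D(o)=tk-u(p)$, so
$$D(j)\ge-Mk,\qquad\lambda(D(j))\ge t.$$
In both cases $D(j)\ge-(M/t)\lambda(D(j))k$. By integration, this inequality holds with any $z\in Z_0$ in place of $j$.

Choose a minimal point $f'(x,z')$ of the compact set of minimizers of $\lambda$ on $f'(x,Z_0)$. It belongs to $\operatorname{Min}f'(x,Z_0)\subset B^\circ(f')$. Comparison with the column $p$ gives $\lambda(D(z'))\le2\delta$. Therefore
$$f'(x,z')\ge p-\big(3t+2M\delta/t+\delta\big)k.$$
For $t=\sqrt\delta$, the error tends to $0$ with $\delta$, uniformly in $p$. □

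**Corollary 3.1** *Let $\dim V\ge2$, let $P,Q$ satisfy Theorem 3.1(ii), and let $\varepsilon>0$. For some $m,n$ there is a nonempty open set of matrices in $V^{m\times n}$ whose games all satisfy (9).*

**Proof.** Choose finite $\varepsilon/2$-nets of $P$ and $Q$ for the norm $|\cdot|$ that contain a pair $q\le p$. Apply Theorem 3.2 to these nets, with $\varepsilon/2$ in place of $\varepsilon$. □

**Remark 3.1** Consider any condition on $(B(f)-S,\,A(f)+S)$, or on $(B^\circ(f)-S,\,A^\circ(f)+S)$, that is preserved under Hausdorff limits for $|\cdot|$. If it holds on a dense set of matrices of each size, then it holds for $(P-S,Q+S)$ whenever $P,Q$ satisfy Theorem 3.1(ii).

The approximation cannot be made exact for games in which the weak and the ordinary notions agree.

**Proposition 3.1** *Let the game $f$ be naturally $S$-quasiconcave in $x$ and naturally $S$-quasiconvex in $z$, with $B(f)=B^\circ(f)$ and $A(f)=A^\circ(f)$. If $P(f)$ and $Q(f)$ are finite, then they consist of the same single point.*

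**Proof.** Let $p\in P(f)$, and choose $x$ such that $p$ is minimal in $K=f(x,Z_0)$. Let $y\in K$. By Lemmas 1.1 and 2.3, there are $y_n\in\operatorname{Min}K$ and $p_n\in P(f)$ with $y_n\le p+(y-p)/n$ and $y_n\le p_n$. Pass to a subsequence on which $y_n$ converges and $p_n=p'$ is constant. The limit lies below $p$, so it equals $p$. Then $p\le p'$, whence $p'=p$ and $y_n=p$. Thus $y\ge p$.

We have shown that $f(x,\cdot)\ge p$. Similarly, each $q\in Q(f)$ has some $z$ with $f(\cdot,z)\le q$. Hence $p\le q$ for all $p\in P(f)$ and $q\in Q(f)$. Together with (1), this proves the assertion. □

Polyhedral fronts need only finitely many rows and columns.

**Theorem 3.3** *Let $2\le\dim V<\infty$, let $S$ be polyhedral, and let $K_1,K_2$ be finite unions of polytopes. If $P=\operatorname{Max}K_1$ and $Q=\operatorname{Min}K_2$ satisfy Theorem 3.1(ii), then $P=P(f)$ and $Q=Q(f)$ for a matrix game $f$.*

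**Proof.** Assume (6). Then $\eta\le0$ on $K_1$ and $\xi\ge0$ on $K_2$. Write $K_1$ as a finite union of polytopes $\sigma$ on which $\eta$ is affine, and $K_2$ as a finite union of polytopes $\tau$ on which $\xi$ is affine. Choose $M>1$ with $|y|<M$ on $K_1\cup K_2$. Let $f$ have the following matrix, where $p$ runs over the vertices of $\sigma$ and $q$ over those of $\tau'$:
$$\begin{array}{c|ccc}
 & o & \sigma' & (\tau',q)\\ \hline
o & 0 & Mk & \xi(q)k\\
(\sigma,p) & \eta(p)k & p\text{ if }\sigma'=\sigma,\ \ k\text{ otherwise} & 0\\
\tau & -Mk & 0 & q\text{ if }\tau'=\tau,\ \ -k\text{ otherwise}
\end{array}$$
Subtract the first column from the others. Each difference is zero or lies in $\operatorname{int}S$, except for the differences $p-\eta(p)k\in\partial S$ at the positions $((\sigma,p),\sigma)$.

Let $f(x,z)\in\operatorname{Min}_Wf(x,Z_0)$. Then no interior difference receives positive weight. If $z$ uses no column $\sigma$, then $f(x,z)=f(x,o)\le0$. If $z$ uses a column $\sigma$, then $x$ uses only rows $(\sigma,p)$, and $z$ uses no other column $\sigma'$. With $\bar p=\sum_p x_{(\sigma,p)}\,p\in\sigma$, we get
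$$f(x,z)=\eta(\bar p)k+z_\sigma\big(\bar p-\eta(\bar p)k\big)\le\bar p.$$
Conversely, every $\bar p\in\sigma$ equals $f(x,\sigma)$ for such an $x$. It is weakly minimal because $f(x,\cdot)\ge\eta(\bar p)k$. Thus $K_1\subset B(f)\subset P-S$, and $P(f)=P$. The equality $Q(f)=Q$ follows by symmetry. □

**Example 3.1** Let $V=\mathbb R^2$ and $S=\mathbb R^2_+$. For the matrix
$$\begin{pmatrix}(0,0)&(4,4)&(3,3)\\(-2,-2)&(-2,1)&(0,0)\\(-4,-4)&(0,0)&(-1,3)\end{pmatrix}$$
the preceding argument gives $P(f)=\{(0,0),(-2,1)\}$ and $Q(f)=\{(0,0),(-1,3)\}$. Inequality (1) holds, while (2) and the inclusion $Q(f)\subset P(f)-S$ both fail.

We now turn to the converse of Theorem 2.2.

**Definition 3.1** A set $U\subset V$ is *regular* if $U=C+S$ for a nonempty compact convex set $C$ with the following property: each $\lambda\in S^*\setminus\{0\}$ that vanishes at some nonzero point of $S$ has exactly one minimizer $c_\lambda$ on $C$.

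**Remark 3.2** The set $C+S$ is regular if $C$ is a point or a strictly convex body.

If $\dim V=2$, then $U=C_0+S$ is regular for every nonempty compact convex $C_0$. To see this, identify $S$ with $\mathbb R^2_+$, and let $C$ be the convex hull of the closure of $\operatorname{Min}U$. Then $C$ is compact and $U=C+S$. Let $c$ be the lowest of the points of $U$ with least first coordinate. Every point of $\operatorname{Min}U$ has second coordinate at most $c_2$, and hence so does every point of $C$. Thus $c$ is the only minimizer of the first coordinate on $C$. The second coordinate is treated in the same way.

**Theorem 3.4** *Let $P$ be an upper front, $Q$ a lower front and $U$ a regular set. There is a game $f$ of Ferro type with*
$$P(f)=P,\qquad Q(f)=Q,\qquad U(f)=U$$
*if and only if conditions (a)–(d) of Theorem 2.2 hold. In that case $f$ can also be chosen $S$-concave in $x$ and $S$-convex in $z$.*

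**Proof.** Necessity is Theorem 2.2. Assume (a)–(d), and let $C$ be as in Definition 3.1.

*Step 1: the game.* For $p\in\bar P$, let $t(p)=\min_{c\in C}\xi(c-p)$. This is the least $t$ with $p+tk\in U$. It depends continuously on $p$ and is nonnegative by (c). Let
$$N=\{(q,c)\in\bar Q\times C:\ \xi(q-c)\ge0\}.$$
By (d), every $q\in Q$ occurs in a pair of $N$. Put $J=C\sqcup\bar P\sqcup N$, fix a compatible metric $d\le1$ on $J$, and set
$$X_0=[-1,1]\times\mathcal M(\bar P),\qquad Z_0=\mathcal M(J).$$
Define $b:J\to U$, $e:J\to\mathbb R_+$ and $w:J\to-S$ by
$$\begin{array}{c|ccc}
j & b(j) & e(j) & w(j)\\ \hline
c\in C & c & 0 & -Rk\\
p\in\bar P & p+t(p)k & 1 & -Rk\\
(q,c)\in N & c & \xi(q-c) & q-c-\xi(q-c)k
\end{array}$$
where $R\ge1+\max t$ and $R\ge2+\max_N|w|$. Write $b(z),e(z),w(z)$ for the integrals with respect to $z$. For $x=(s,\pi)\in X_0$ and $z\in Z_0$, define
$$g(z)=b(z)+e(z)k,\qquad \theta(z)=\min_{n\in N}\int_Nd(n,n')\,dz(n'),$$
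$$\ell(p,z)=t(p)+\int_{\bar P}\big(1-d(p,p')\big)\,dz(p'),$$
$$L(x,z)=\max_{0\le r\le R}\Big\{sr-\int\big(r-\ell(p,z)\big)^+\,d\pi(p)\Big\}.$$
The last expression is modelled on the variational formula of Rockafellar and Uryasev [15]. With $s^-=\max\{-s,0\}$, let
$$f(x,z)=g(z)+s^-\big(w(z)-\theta(z)k\big)-L(x,z)k.\tag{10}$$

*Step 2: convexity and the lattice value.* All these functions are continuous. The function $\theta$ is concave and satisfies $0\le\theta(z)\le z(N)$. The function $L$ is convex in $x$. It is concave in $z$, because the expression in braces is jointly concave in $(r,z)$. Since $0\le\ell\le R$, we have
$$L\ge0,\qquad L=0\ \text{ if }s\le0,\qquad L((1,\pi),z)=\int\ell(p,z)\,d\pi(p).\tag{11}$$
Thus $f$ is $S$-concave in $x$ and $S$-convex in $z$. Moreover $f(x,z)\le g(z)$, with equality if $s=0$.

On each of the regions $\{s\le0\}$ and $\{s\ge0\}$, the difference $g(z)-f(\cdot,z)$ is a convex real function times a fixed vector of $S$. So $f(\cdot,z)$ is properly $S$-quasiconcave on each region. A segment joining the two regions passes through $\{s=0\}$, where $f(\cdot,z)$ takes its greatest value. Hence $f(\cdot,z)$ is properly $S$-quasiconcave on $X_0$.

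Finally, $C\subset g(Z_0)\subset U$, and so $U(f)=g(Z_0)+S=U$.

*Step 3: $Q(f)=Q$.* The point $f(x,z)$ is weakly maximal in $f(X_0,z)$ exactly when $g(z)-f(x,z)\notin\operatorname{int}S$.

For $s\ge0$, this means that $f(x,z)=g(z)$, a point of $Q+S$ by (a). For $s<0$, it forces $z(N)=1$ and $\theta(z)=0$. Then $z$ is a single pair $(q,c)$, and $f(x,z)\ge g(z)+w(z)=q$. Conversely, for $s=-1$ and $z=(q,c)$ we have $f(x,z)=q$ and $g(z)-q\in\partial S$.

Thus $Q\subset A(f)\subset Q+S$, and $Q(f)=Q$.

*Step 4: weakly minimal points.* Fix $x=(s,\pi)$. For $c\in C$ we have $f(x,c)=c-Tk$, where
$$T=s^-R+\max_{0\le r\le R}\Big\{sr-\int\big(r-t(p)\big)^+\,d\pi(p)\Big\}\ge0.$$
Let $z\in Z_0$ and $\mu=z(\bar P)$, so that $e(z)\ge\mu$.

If $s<0$, the choice of $R$ gives $w(z)-\theta(z)k\ge(z(N)-R)k$. Therefore
$$f(x,z)\ge b(z)-Tk+\big(\mu+s^-z(N)\big)k,\tag{12}$$
with equality when $z$ is carried by $C$.

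If $s\ge0$, then
$$f(x,z)=b(z)-Tk+\gamma k,\qquad\gamma=e(z)+T-L(x,z).\tag{13}$$
We claim that $L(x,z)\le T+s\mu$. For $r\le\mu$, the expression defining $L$ is at most $s\mu$. For $r>\mu$, use $\ell(p,z)\le t(p)+\mu$ and compare with the term $r-\mu$ in the definition of $T$. This claim and (11) give
$$\gamma\ge(1-s)\mu,\qquad\text{and}\qquad\gamma\ge\int_{\bar P}\int_{\bar P}d(p,p')\,d\pi(p)\,dz(p')\quad\text{if }s=1.\tag{14}$$

In all cases $f(x,Z_0)+S=U-Tk$. Hence $f(x,z)$ is weakly minimal in $f(x,Z_0)$ exactly when $f(x,z)+Tk\in\partial U$. In that event, (12)–(14) show that
$$f(x,z)=b(z)-Tk,\qquad b(z)\in\partial U.$$
If moreover $\mu>0$, they show that $s=1$ and that $\pi$ and the restriction of $z$ to $\bar P$ are concentrated at one common point $p$. Then $T=t(p)$.

*Step 5: $P(f)=P$.* For $x=(1,p)$ and $z=p$, we have $f(x,z)=p$ and $p+Tk=p+t(p)k\in\partial U$. So $P\subset B(f)$.

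Now let $f(x,z)$ be weakly minimal in $f(x,Z_0)$, and let $\lambda$ support $U$ at $b(z)$. If $\lambda$ is positive on $S\setminus\{0\}$, then $b(z)\in\operatorname{Min}U$, and $f(x,z)\in P-S$ by (b).

Otherwise, regularity implies that every minimizer of $\lambda$ on $U$ lies above $c_\lambda$. In particular $c_\lambda\in\operatorname{Min}U$. If $\mu=0$, then $b(z)\in C$, so $b(z)=c_\lambda$ and (b) applies again. If $\mu>0$, then
$$b(z)=(1-\mu)c+\mu\,b(p)$$
with $c\in C$ and with $p$ as in Step 4. The point $b(p)$ minimizes $\lambda$ on $U$, and $c=c_\lambda$ unless $\mu=1$. Hence $b(z)\le b(p)$, and $f(x,z)\le b(p)-t(p)k=p$.

Thus $B(f)\subset P-S$, and $P(f)=P$. □

**Corollary 3.2** *If $\dim V\ge2$, the statements of Theorem 3.1 are also equivalent to the following one: $P=P(f)$ and $Q=Q(f)$ for a game of Ferro type that is $S$-concave in $x$ and $S$-convex in $z$.*

**Proof.** Such a game is quasiconcave-convex. Conversely, with $v$ from Lemma 2.4, the set $U=v+S$ is regular and satisfies (a)–(d). □

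For two criteria we obtain the exact content of Ferro's hypothesis.

**Corollary 3.3** *Let $\dim V=2$. An upper front $P$ and a lower front $Q$ arise from a game of Ferro type satisfying (3) if and only if there is a nonempty compact convex set $C$ such that*
$$P\subset\partial(C+S),\qquad\operatorname{Min}C\subset(P-S)\cap(Q+S),\qquad C\not\subset q+\operatorname{int}S\quad\forall q\in Q.$$

**Proof.** These conditions restate (3) and (a)–(d) for $U=C+S$. Apply Theorems 2.2 and 3.4, together with Remark 3.2. □

**Remark 3.3** We do not know whether regularity can be omitted from Theorem 3.4 when $\dim V\ge3$. Theorem 3.1 and Corollary 3.2 need no such assumption.

**Corollary 3.4** *Let $\dim V\ge2$ and $W\subset V$. The inclusion $Q(f)\subset P(f)+W$ holds for all quasiconcave-convex games if and only if $W\supset V\setminus(S\setminus\{0\})$. The same is true for the class of matrix games and for the class of games of Ferro type.*

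**Proof.** Let $q_0\le p_0$ be as in (1). No $q\in Q(f)$ has $q-p_0\in S\setminus\{0\}$, since this would give $q\ge q_0$ and $q\ne q_0$. This proves sufficiency.

Now let $y\notin S\setminus\{0\}$. Take $P=\{0\}$, with $Q=\{y\}$ if $y\le0$ and $Q=\{0,y\}$ otherwise. By Theorem 3.1 and Corollary 3.2, this pair occurs in each of the three classes. Hence $y\in W$. □

For a set-valued mapping $F$, define $P(F)$ and $Q(F)$ as in [10], by reading $F(x,Z_0)$ and $F(X_0,z)$ as unions. In this setting even (1) disappears.

**Corollary 3.5** *Let $\dim V\ge2$. For every upper front $P$ and every lower front $Q$, there are a biaffine game $f$ and $r\ge0$ such that $F=f+[0,rk]$ satisfies $P(F)=P$ and $Q(F)=Q$.*

**Proof.** For large $r$, Theorem 3.1 gives a biaffine $f$ with $P(f)=P$ and $Q(f)=Q-rk$. It remains to note that $\operatorname{Min}_WF(x,Z_0)=\operatorname{Min}_Wf(x,Z_0)$ and $\operatorname{Max}_WF(X_0,z)=\operatorname{Max}_Wf(X_0,z)+rk$. □

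The last example shows that the set-valued form of (2), as stated in [10, Theorem 3.1], needs a stronger hypothesis. Its single-valued case is valid by Theorem 2.2(a).

**Example 3.2** Let $V=\mathbb R^2$ and $S=\mathbb R^2_+$. Let $X_0$ be a point, $Z_0=[0,1]$, and
$$F(x,z)=z\cdot\operatorname{co}\{(0,0),(1,-1),(1,1),(2,0)\}.$$
The values are compact and increase continuously with $z$ under inclusion. The set $P(F)$ is the segment $[(0,0),(1,-1)]$, and $F(x,0)\subset P(F)-S$. So conditions (i)–(vi) of [10, Theorem 3.1] hold. However, $\operatorname{Max}_WF(x,z)=[(z,z),(2z,0)]$, and hence $Q(F)=\{(0,0)\}$. Therefore $P(F)\not\subset Q(F)+S$.
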